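# Identifiability in Inverse Filtering for Hidden Markov Models: A Short Proof by Comparing Predictions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Bayesian filter of a hidden Markov model (HMM) turns one posterior into the next by a prediction followed by a correction. Inverse filtering asks what these updates reveal about the model. For an HMM with $X$ states and $Y$ observation symbols, Mattila, Rojas, Krishnamurthy and Wahlberg proved that, under positivity and rank assumptions, $X+1$ updates in general position per symbol determine the transition and observation matrices. We give a short proof of this theorem that uses no auxiliary lemma. The predictions of two agreeing filters differ by a single vector of weights, and one comparison of coefficients shows that every weight equals one. The argument identifies the transition matrix from one symbol alone. It follows that $X+Y$ updates suffice in place of $Y(X+1)$, and this count is optimal for $Y\ge2$.**

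***Index Terms*—inverse filtering, hidden Markov models, identifiability, Bayesian filtering**

## I. Introduction

A *hidden Markov model* (HMM) consists of a finite Markov chain $x_k$ with transition matrix $P$ and a sensor that reports a symbol $y_k$ according to likelihoods $B$. The conditional law $\pi_k$ of $x_k$ given $y_1,\dots,y_k$ obeys a recursion

$$\pi_k=T(\pi_{k-1},y_k;P,B), \tag{1}$$

called the HMM filter [1]. This paper concerns the uniqueness question behind inverse filtering:

> *If two HMM filters perform the same updates on a few given posteriors, must they have the same parameters $P$ and $B$?*

The question arises when one tries to learn an adversary's sensor from its beliefs [2], [3]. It is answered by the main identifiability theorem of Mattila, Rojas, Krishnamurthy and Wahlberg [3, Theorem 2], for which we give a simpler proof.

### A. Main Results and Outline

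- We prove [3, Theorem 2], restated here as Theorem 1, in full. The proof solves for one vector and needs only elementary properties of a basis.
- The same argument shows that $X+Y$ suitably placed updates identify the model. For $Y\ge2$, no smaller number does (Theorem 2).

Section II gives the setting and the statement. Section III explains the idea, compares it with the original proof, and states the consequence. The whole proof of Theorem 1 is Appendix A, which can be read directly after Section II.

### B. Related Work

Inverse filtering for HMMs was introduced in [4], where $P$ is known. The case of unknown $P$ was treated in [3] and is discussed again in [5]. We know of no proof of Theorem 1 simpler than that in [3]. Our comparison and numbering refer to the arXiv text of [3]; the full texts of its journal version and of [5] were not available to us.

Several ingredients of our argument are old. Comparing coefficients at an $(X+1)$st point is the classical way to show that a projective map is determined by a projective frame [6, Ch. 4], and it also appears in [3, Lemma 3]. The last step, which fixes the scales of the columns of $B$ by its row sums, is the one used in [3]. The reweighting identity (7) has a counterpart in economics, where it relates the posteriors of agents with different priors [7]. Our contribution is to apply the coefficient comparison to the *predictions* of the two filters, where it separates $P$ from $B$ at once.

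## II. Preliminaries and Problem Formulation

This section fixes the notation and states the theorem.

### A. Notation

Vectors are columns, and $\mathbf 1$ is the all-ones vector. The set of probability vectors in $\mathbb R^X$ is $\Delta$. We write $u\circ v$ and $u/v$ for the entrywise product and quotient.

### B. Hidden Markov Models

An HMM is a pair of row-stochastic matrices $P\in\mathbb R^{X\times X}$ and $B=[\,b_1\ \cdots\ b_Y\,]\in\mathbb R^{X\times Y}$. Given a posterior $\pi\in\Delta$ and a symbol $y$, its filter forms the *prediction* $q=P^T\pi\in\Delta$ and corrects it by Bayes' rule:

$$T(\pi,y;P,B)=\frac{b_y\circ q}{b_y^Tq}. \tag{2}$$

The hypotheses of [3] are the following.

**Assumption 1** (Positivity). Every entry of $P$ and $B$ is positive.

**Assumption 2** (Rank). Each of $P$ and $B$ has linearly independent columns.

### C. Identifiability in Inverse Filtering

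Call $\pi_1,\dots,\pi_{X+1}\in\Delta$ a *frame* if $\pi_1,\dots,\pi_X$ form a basis of $\mathbb R^X$ and

$$\pi_{X+1}=\sum_{i=1}^X\beta_i\pi_i,\qquad \beta_i\neq0\ \text{ for all } i. \tag{3}$$

From here on, subscripts on $\pi$ enumerate a frame rather than time.

**Theorem 1** ([3, Theorem 2]). *Let $(P,B)$ and $(\tilde P,\tilde B)$ satisfy Assumptions 1 and 2, and let $\Delta_1,\dots,\Delta_Y$ be frames. Then*

$$T(\pi,y;P,B)=T(\pi,y;\tilde P,\tilde B) \tag{4}$$

*holds for all $y=1,\dots,Y$ and all $\pi\in\Delta_y$ if and only if $P=\tilde P$ and $B=\tilde B$.*

The frames may differ between symbols, and the $\beta_i$ may have either sign. The vertices and barycenter of $\Delta$ form a frame, so the theorem includes [3, Theorem 1], where (4) is assumed on all of $\Delta$.

## III. Identifiability by Comparing Predictions

We first describe the proof and what it saves, and then use it to reduce the number of updates.

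### A. Undoing the Correction

Suppose that two filters return the same posterior after seeing $y$. By (2), the second prediction is the first one reweighted by a vector $d$ proportional to $b_y/\tilde b_y$, and then normalized. The normalizing constant is $d^Tq$, the mean of $d$ under the first prediction.

Both predictions are linear in $\pi$, so the reweighting must preserve relation (3). This forces $d$ to have the same mean under $X$ linearly independent probability vectors. Hence $d$ is constant, and the two predictions coincide.

### B. Comparison with the Original Proof

The proof in [3, Appendices A and B] has three stages.

1. A lemma on pairs of nonsingular matrices gives $P\operatorname{diag}(b_y)=\alpha_y\tilde P\operatorname{diag}(\tilde b_y)$ with unknown scalars $\alpha_y$.
2. The factors are separated. The $Y$ identities are summed, then multiplied by $\mathbf 1$ and by $\tilde P^{-1}$. The resulting vector identity is turned into one between diagonal matrices and substituted back, giving $P=\tilde P$.
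3. The rank of $\tilde B$ gives $\alpha_y=1$, and cancelling $P$ gives $B=\tilde B$.

In the first stage, the proportionality factors at the frame points are treated as arbitrary scalars. Showing that they are equal therefore identifies only a product of two unknown matrices, up to scale. For predictions, the corresponding factors are the numbers $d^Tq_i$, which are *linear in the unknown $d$*. Their equality determines $d$ itself. The matrix lemma thus reduces to the single vector equation (8), and the second stage is not needed.

*Remark 1.* Appendix A uses only that $B$ and $\tilde B$ are positive and that $(P,B)$ satisfies Assumption 2. The transition matrices may have zeros, and the second model needs no rank condition.

### C. How Many Updates Are Needed?

Since the proof obtains $P$ without summing over the symbols, only one symbol needs a frame.

**Theorem 2.** *Consider HMMs that satisfy Assumptions 1 and 2.*

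*i) Suppose that (4) holds on a frame for one symbol, and at one arbitrary posterior for each other symbol. These $X+Y$ equalities imply $P=\tilde P$ and $B=\tilde B$.*

*ii) Let $2\le Y\le X$. For every list of fewer than $X+Y$ pairs $(\pi,y)$, there are two distinct HMMs that satisfy (4) on the whole list.*

The bound $Y\le X$ is already forced by Assumption 2. The proof is in Appendix B.

## IV. Conclusions and Future Work

Comparing predictions reduces the identifiability theorem of [3] to showing that one vector of weights is constant. It also yields the least number of updates that identifies every admissible model. Like the original theorem, these results concern exact updates labelled by their symbols. A natural next question is how the count changes when the labels are unknown or the posteriors are noisy.

## References

[1] O. Cappé, E. Moulines and T. Rydén, *Inference in Hidden Markov Models*. Springer, 2005.

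[2] V. Krishnamurthy and M. Rangaswamy, "How to calibrate your adversary's capabilities? Inverse filtering for counter-autonomous systems," arXiv:1905.07230, 2019.

[3] R. Mattila, C. R. Rojas, V. Krishnamurthy and B. Wahlberg, "Inverse filtering for hidden Markov models with applications to counter-adversarial autonomous systems," arXiv:2001.11809, 2020. Journal version: *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] R. Mattila, C. R. Rojas, V. Krishnamurthy and B. Wahlberg, "Inverse filtering for hidden Markov models," in *Advances in Neural Information Processing Systems 30*, 2017.

[5] I. Lourenço, R. Mattila, C. R. Rojas, X. Hu and B. Wahlberg, "Hidden Markov models: Inverse filtering, belief estimation and privacy protection," *J. Syst. Sci. Complex.*, vol. 34, 2021.

[6] M. Berger, *Geometry I*. Springer, 1987.

[7] R. Alonso and O. Câmara, "Bayesian persuasion with heterogeneous priors," *J. Econ. Theory*, vol. 165, 2016.

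[8] A. Hatcher, *Algebraic Topology*. Cambridge University Press, 2002.

## Appendix A: Proof of Theorem 1

Equal parameters give equal updates. Conversely, assume (4), fix $y$, and let $\pi_1,\dots,\pi_{X+1}$ be the frame $\Delta_y$. The predictions $q_i=P^T\pi_i$ and $\tilde q_i=\tilde P^T\pi_i$ are probability vectors, and $q_1,\dots,q_X$ form a basis because $P$ is invertible. By (3),

$$q_{X+1}=\sum_{i=1}^X\beta_iq_i,\qquad \tilde q_{X+1}=\sum_{i=1}^X\beta_i\tilde q_i. \tag{5}$$

Define the positive vector

$$d=c_y\,b_y/\tilde b_y,\qquad\text{with } c_y>0 \text{ chosen so that } d^Tq_{X+1}=1. \tag{6}$$

By (2) and (4), $\tilde q_i$ is proportional to $d\circ q_i$. Since its entries sum to one,

$$\tilde q_i=\frac{d\circ q_i}{d^Tq_i},\qquad i=1,\dots,X+1. \tag{7}$$

Insert (7) in the second relation of (5) and divide entrywise by $d$:

$$q_{X+1}=\sum_{i=1}^X\frac{\beta_i}{d^Tq_i}\,q_i. \tag{8}$$

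Compare coefficients with the first relation of (5). As $\beta_i\ne0$, we get $d^Tq_i=1=\mathbf 1^Tq_i$ on the basis $q_1,\dots,q_X$. Hence $d=\mathbf 1$.

Now (7) says that $\tilde P^T$ and $P^T$ agree on the basis $\pi_1,\dots,\pi_X$, so $\tilde P=P$. Also, (6) says that $\tilde b_y=c_yb_y$. Summing over $y$ gives $\sum_yc_yb_y=\mathbf 1=\sum_yb_y$. The $b_y$ are linearly independent, so every $c_y=1$ and $\tilde B=B$. ∎

## Appendix B: Proof of Theorem 2

*i)* For the symbol with a frame, Appendix A gives $\tilde P=P$ and $\tilde b_y=c_yb_y$. For any other symbol $y$, the two filters therefore share the prediction $q=P^T\pi$, which is positive by Assumption 1. As in the case of known $P$ [4], dividing (4) entrywise by $q$ gives $\tilde b_y=c_yb_y$ for some scalar $c_y$. The last two sentences of Appendix A then give $\tilde B=B$.

*ii)* The admissible pairs $(P,B)$ form a nonempty open subset of an affine space of dimension

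$$n=X(X-1)+X(Y-1).$$

Evaluating the filter at $N\le X+Y-1$ fixed pairs $(\pi,y)$ maps this set continuously into $\Delta^N$. The latter lies in an affine space of dimension

$$N(X-1)\le(X+Y-1)(X-1)=n-(Y-1)<n,$$

which we identify with a proper subspace of $\mathbb R^n$. Brouwer's invariance of domain [8, Theorem 2B.3] states that a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^n$ has open image. A proper subspace contains no nonempty open set, so the evaluation map is not injective. ∎
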